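# Approximation Limits for Placing Multiple Base Stations in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Hou, and Efrat place $M$ base stations among $N$ sensors with nearly maximum network lifetime, using a search space that grows like $N^M$. This paper studies how much lifetime a faster algorithm must give up. Fix a rational path loss index $n>1$. We give an algorithm with approximation ratio $O(N^{n-1})$ whose running time is polynomial even when $M$ is part of the input. We prove that ratio $N^{n-1-\delta}$ is NP-hard in the plane for every $\delta>0$, even with polynomially bounded input numbers. For fixed $M$ and $0\le a<n-1$, we achieve ratio $O(N^a)$ with time exponent $(1-\frac{a}{n-1})M+O(1)$. Under the Strong Exponential Time Hypothesis, this coefficient of $M$ is optimal in three dimensions and within a factor $n/(n-1)$ of optimal in the plane.

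**Keywords:** Base station placement, network lifetime, path loss index, hardness of approximation, fine-grained complexity

## 1. Introduction

The lifetime of a sensor network depends on how far its data must travel, and hence on where its base stations stand. Once the stations are placed, a linear program (LP) finds the best routing. The difficulty lies in choosing the locations.

Efrat, Har-Peled, and Mitchell [7] gave a $(1-\varepsilon)$ approximation for one station. Shi, Hou, and Efrat [14] reduced its complexity and treated $M$ stations by solving $O((\frac{N}{\varepsilon^2}\ln\frac N\varepsilon)^M)$ LPs. Even their preliminary estimate, which is accurate to a factor $2^n$, maximizes over all $M$-tuples of sensor locations. It is natural to ask whether a coarser guarantee would remove $M$ from the exponent.

We show that it does, and we determine how coarse the guarantee must be. An algorithm has *ratio* $g$ if it always places at most $M$ stations and attains at least $1/g$ of the maximum lifetime. In the model of [14], with any fixed rational $n>1$, we prove the following.

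- Ratio $O(N^{n-1})$ is achievable in polynomial time for arbitrary $M$. More generally, for $1\le L\le N$, ratio $O(L^{n-1})$ is achievable in time $(O(N/L))^M$ times a fixed polynomial (Theorem 1).
- Unless P = NP, no polynomial-time algorithm has ratio $N^{n-1-\delta}$ in the plane (Theorem 2). For $n=4$, the value used in the examples of [14], the threshold is thus $N^3$. A smaller power of $N$ is unavoidable even for identical sensors, if they may share locations (Corollary 1).
- Under the Strong Exponential Time Hypothesis (SETH), for $0\le a<n-1$ and large fixed $M$, ratio $O(N^a)$ requires time exponent at least $\frac{n-1-a}{n}M$ in the plane and $\frac{n-1-a}{n-1}M$ in three dimensions (Theorem 3). The latter matches our algorithm up to an additive constant.

The upper and lower bounds have a common source. If the sensors on an $m$-hop path share the work, they can deliver its data to any point at a distance comparable to the path's length, using $O(m^{n-1})$ times as much energy. An algorithm that accepts this loss needs only rough station locations. An algorithm that does not accept it must treat long chains of sensors as insulated wires. We show how such wires can cross in the plane while remaining insulated.

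Section 2 describes the model. Section 3 presents the algorithm. Section 4 proves NP-hardness of approximation, and Section 5 proves the bounds for fixed $M$. Section 6 discusses related work, and Section 7 concludes.

## 2. Network Model and Placement Problem

There are $N$ sensors at given points of the plane or, where stated, of $\mathbb R^3$. Sensor $i$ has energy $e_i>0$ and generates data at rate $r_i\ge0$. Sending one bit over distance $d$ costs
$$c(d)=\alpha+\beta d^n,$$
and receiving one bit costs $\rho$. The constants $\alpha,\rho\ge0$, $\beta>0$, and $n>1$ are fixed rationals, and we write $\kappa=\alpha+\beta+\rho$. Input numbers are rationals of at most $b$ bits. Logarithms are to base 2, and $B(x,R)$ is a closed ball.

A *placement* is a set $S$ of at most $M$ points. A *routing for time $T$* splits the volume $Tr_i$ of each sensor among simple paths that end in $S$. The lifetime $T(S)$ is the largest $T$ for which some routing costs each sensor $i$ at most $e_i$. It is the value of the LP in [14, Section 4.1]. Let $T^*=\sup_S T(S)$.

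If the sensors with positive rate occupy at most $M$ points, it is optimal to put stations on those points. We exclude this trivial case, so that $T^*$ is finite.

**Lemma 1** ([14, Lemma 4]). Let $T_S$ be the best lifetime of a placement consisting of sensor locations. Then $T_S\ge2^{-n}T^*$.

**Proof.** Moving a station to its nearest sensor at most doubles its distance to every sensor. □

The next lemma is the only upper bound on lifetime that the hardness proofs need.

**Lemma 2.** Let $U$ be a set of sensors. Suppose each $u\in U$ is at distance at least $d_u>0$ from every station and every sensor outside $U$. Then
$$T(S)\sum_{u\in U}r_u\le\sum_{u\in U}\frac{e_u}{\beta d_u^n}.$$

**Proof.** All data generated in $U$ must leave $U$, and $u$ pays at least $\beta d_u^n$ for each bit that it sends out of $U$. □

## 3. An Algorithm That Trades Lifetime for Running Time

This section applies in both two and three dimensions. Fix an integer $1\le L\le N$. We make no attempt to optimize constants.

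### 3.1. Basic Idea: Diverting a Path

**Lemma 3.** Suppose a routing path contains hops $u_0\to u_1\to\dots\to u_m$ of total length $\lambda>0$. Let $p$ be within distance $\gamma\lambda$ of each of $u_0,\dots,u_{m-1}$, where $\gamma\ge1$. Then the data on the path can be delivered to $p$ instead, while the energy that each sensor spends on this path grows by a factor of at most $1+\gamma^nm^{n-1}$.

**Proof.** Let $d_i=|u_i-u_{i+1}|$ and $\pi_i=d_i^n/\sum_jd_j^n$. Sensor $u_i$ sends a fraction $\pi_i$ of the original volume directly to $p$ and forwards what remains. Nothing remains after $u_{m-1}$, and the reception and forwarding costs do not increase.

By convexity, $\lambda^n\le m^{n-1}\sum_jd_j^n$. The additional cost to $u_i$ per original bit is therefore at most
$$\pi_i(\alpha+\beta\gamma^n\lambda^n)\le\alpha+\beta\gamma^nm^{n-1}d_i^n\le\gamma^nm^{n-1}c(d_i).\qquad\square$$

We will collect balls that must contain stations and then put a station near each of them. The following greedy rule is familiar from center problems [12].

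**Property 1.** Scan a finite family of closed balls by nondecreasing radius, and keep each ball that is disjoint from those already kept. The kept balls are pairwise disjoint. For every $B(x,R)$ in the family, some kept center is within $2R$ of $x$.

### 3.2. Two Families of Balls

The first family is detected by an LP.

**Definition 1. (Escape Time)** For a sensor $x$ and $D>0$, retain only the sensors at distance less than $2D$ from $x$. Let only those in $B(x,D)$ generate data, and regard every point at distance $2D$ from $x$ as a station. The lifetime of this network, possibly infinite, is denoted by $\tau(x,D)$.

This is a single-station LP in which a sensor at $y$ has direct transmission cost $c(2D-|y-x|)$.

**Lemma 4.** If $\tau(x,D)<T(S)$, then $S$ meets $B(x,2D)$.

**Proof.** Suppose it does not. In a routing for time $T(S)$, every path starting in $B(x,D)$ has a first hop whose receiver is at distance at least $2D$ from $x$. End the path where this hop meets the boundary of $B(x,2D)$. No cost increases, so $\tau(x,D)\ge T(S)$. □

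The second family serves as the search space. Define the annulus
$$A(z,D)=\{y: D/2<|y-z|<2D\}.$$

**Lemma 5.** There is an absolute integer constant $C_0$ such that a family $\mathcal B$ of $O(N/L)$ balls, centered at sensors and with the following properties, can be computed in polynomial time.

1. One ball contains all sensors. If $L=N$, it is the only ball.
2. If $A(z,D)$ and $A(z,8D)$ each contain at least $C_0L$ sensors, then $z$ lies in a ball of $\mathcal B$ of radius less than $70D$.

**Proof.** For each sensor $y$, let $R(y)$ be the least radius for which $B(y,R(y))$ contains at least $L$ sensors. Apply Property 1 to these balls, and let $P$ be the set of kept centers. By disjointness, $|P|\le N/L$.

The well-separated pair decomposition [5] gives, in polynomial time, a list of $O(|P|)$ ordered pairs of distinct points of $P$ with the following property. For any distinct $q_1,q_2\in P$, some listed pair $(q_1',q_2')$ satisfies $|q_i-q_i'|\le|q_1-q_2|/8$ for $i=1,2$.

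Let $\mathcal B$ consist of $B(q_1',3|q_1'-q_2'|)$ for all listed pairs, together with one ball that is centered at a sensor and contains all sensors. If $L=N$, the list is empty. This proves part 1.

For part 2, choose $C_0$ so that $B(z,16D)$ can be covered by $C_0$ sets of diameter $D/8$. Each of the two annuli then contains a sensor $y$ with $R(y)\le D/8$, and some point of $P$ is within $D/4$ of this sensor. We obtain $q_1,q_2\in P$ with
$$|q_1-z|\le\tfrac94D,\qquad\tfrac{15}4D\le|q_2-z|\le\tfrac{65}4D.$$
Thus $w=|q_1-q_2|$ lies in $[\frac32D,\frac{37}2D]$. The ball of the corresponding listed pair has radius between $\frac94w$ and $\frac{15}4w<70D$. It contains $z$, since $|q_1'-z|\le\frac18w+\frac32w$. □

### 3.3. Complete Procedure

**Procedure 1.**

- **Phase 1.** Compute $\mathcal B$.
- **Phase 2.** For all sensors $x,y$ at different locations and both values $D\in\{|x-y|/256,\ |x-y|/32\}$, compute $\tau(x,D)$. List the pairs $(x,D)$ by nondecreasing $\tau$.
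- **Phase 3.** Consider every $M$-tuple of balls from $\mathcal B$ and every prefix of the list, including the empty one. Apply Property 1 to the balls of the tuple together with the balls $B(x,2D)$ of the prefix. If at most $M$ balls are kept, record their centers as a placement.
- **Phase 4.** Evaluate the recorded placements and return the best.

**Theorem 1.** There is a constant $C$, depending only on $n$, such that in two or three dimensions Procedure 1 has ratio $CL^{n-1}$ and running time $(CN/L)^M(Nb)^{O(1)}$. For $L=N$, the running time is $(Nb)^{O(1)}$. The exponents $O(1)$ do not depend on $M$ or $L$.

**Proof.** There are $O(N^2|\mathcal B|^M)$ iterations, so the time bounds follow from Lemma 5.

Let $S^*$ be a placement at sensor locations with lifetime $T_S$. Consider the iteration whose tuple consists of a smallest ball of $\mathcal B$ containing each $z\in S^*$, and whose prefix consists of the pairs with $\tau<T_S$. By Lemma 4, every ball in this iteration meets $S^*$. The kept balls are disjoint, so their centers form a recorded placement $S$. We bound $T(S)$ in three steps. Write $\Delta_y$ for the distance from $y$ to $S$.

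*(i) Finding sparse annuli.* For each $z\in S^*\setminus S$, there is a value $D_z\in\{\Delta_z/256,\Delta_z/32\}$ such that $A(z,D_z)$ contains fewer than $C_0L$ sensors. Otherwise, by Lemma 5, the ball chosen for $z$ has radius $R<70\Delta_z/256$. Property 1 then gives $\Delta_z\le3R<\Delta_z$, a contradiction.

The pair $(z,D_z)$ is listed in Phase 2, because $\Delta_z$ is the distance from $z$ to a sensor. It is not in the prefix, since Property 1 would then give $\Delta_z\le4D_z<\Delta_z$. Hence $\tau(z,D_z)\ge T_S$.

*(ii) Choosing paths.* Scan $S^*\setminus S$, and put $z$ into a set $Z$ unless it is within $\Delta_{z'}/512$ of some $z'$ already in $Z$. Every point of $S^*\setminus S$ then lies in $B(z,D_z/2)$ for some $z\in Z$.

If $y\in B(z,2D_z)$, then $|y-z|\le\Delta_z/16$, and so $\Delta_z/2\le\Delta_y\le2\Delta_z$. For a given $y$, all such points $z\in Z$ lie within $\Delta_y/8$ of $y$ and are more than $\Delta_y/1024$ apart. Their number is thus at most an absolute constant $C_1$.

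A sensor lying in some $B(z,D_z)$ with $z\in Z$ picks one such $z$. It uses its paths in a fixed escape routing for $(z,D_z)$ and time $T_S$. Every other sensor uses its paths in a fixed optimal routing to $S^*$. Together these paths cost sensor $i$ at most $(C_1+1)e_i$.

*(iii) Diverting the paths to $S$.* For $z\in Z$, let $p_z$ be a nearest point of $S$. A path that does not already end in $S$ is of one of two kinds.

Case 1: It is an escape path for $z$. Let $u_0$ be its last vertex in $B(z,D_z)$, and let $u_m$ be its endpoint. This part has length $\lambda\ge D_z$, and its vertices are within $2D_z+\Delta_z\le258\lambda$ of $p_z$.

Case 2: It starts outside $B(z,D_z)$ and ends in $B(z,D_z/2)$ for some $z\in Z$. Let $u_0$ be its last vertex outside $B(z,D_z)$, and let $u_m$ be the first later vertex in $B(z,D_z/2)$. This part has length $\lambda\ge D_z/2$, and its vertices are within $\lambda+D_z/2+\Delta_z\le514\lambda$ of $p_z$.

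In both cases $u_1,\dots,u_{m-1}$ are distinct sensors in $A(z,D_z)$, so $m\le C_0L$. Applying Lemma 3 to each path gives a routing to $S$ for time $T_S$ that costs sensor $i$ at most
$$(C_1+1)\bigl(1+514^n(C_0L)^{n-1}\bigr)e_i.$$
Scale all volumes down by this factor and apply Lemma 1. □

**Remark 1.** The transmission costs may be irrational. Replacing each cost $c$ by a rational in $[c,2c]$ lowers every LP value by a factor of at most 2. Use the prefix whose computed values are below $T_S/2$. Its balls still meet $S^*$, and the proof yields a routing for time $T_S/2$. Phase 4 loses at most another factor of 2. Theorem 1 therefore holds for bit complexity.

## 4. Hardness of Approximation in the Plane

All our reductions have the following form.

**Definition 2. (Gap)** A network *encodes* a yes/no question *with gap $g$* if there are a number $T_0>0$ and a test on placements, using $O(MN)$ arithmetic operations, such that:

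1. if the answer is yes, then $T^*\ge gT_0$;
2. every placement that fails the test has lifetime at most $T_0$;
3. if some placement passes the test, then the answer is yes.

Given an algorithm with ratio less than $g$, we can answer the question by testing its output.

### 4.1. Wire Diagrams

**Definition 3. (Diagram)** Let $K,X,Q,G$ be positive integers. A *diagram* consists of functions $f_1,\dots,f_K:[0,X]\to\mathbb R$, each with a *level* in $\{1,\dots,G\}$. Each function is integral at integers and linear between consecutive integers, with slopes in $[-Q,Q]$. Two of the functions may agree only at integers, and only if their levels differ. The graphs are called *wires*.

Between consecutive integers, the difference of two functions does not change sign, and its end values are integers that are not both zero. Hence, for $k\ne k'$,
$$|f_k(x)-f_{k'}(x)|\ge\begin{cases}\operatorname{dist}(x,\mathbb Z)&\text{always,}\\1&\text{if the levels are equal.}\end{cases}\tag{1}$$

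**Lemma 6.** Let $\eta=1/(20Q^2)$. The wires within distance $\eta$ of a point $p$ have a common point.

**Proof.** We may assume there are at least two such wires. Let $x$ be the point of $[0,X]$ nearest to the abscissa of $p$. At $x$, each of these wires is within $(Q+1)\eta$ of the ordinate of $p$, so any two differ by at most $4Q\eta$. By (1), the integer nearest to $x$ is within $4Q\eta$ of $x$. At that integer any two differ by at most $4Q\eta(1+2Q)<1$, so they all agree. □

### 4.2. From a Diagram to a Network

Two mechanisms keep crossing wires apart. A lower-level wire has too little energy to carry much of the data of a higher-level wire. Conversely, the higher wire jumps over each crossing and leaves no sensor near it. The lower wire passes through this opening with hops so short that it cannot afford to send much data to the higher wire.

**Lemma 7.** Given a diagram and a power of two $L\ge8Q$, one can construct a planar network with $L\le N\le3KXGL\log L$ that encodes the question "can $M$ points hit all wires?" with gap
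$$\Omega\!\left(\frac{L^{n-1}}{XQ^{3n}G^2\log^2L}\right).$$
All coordinates are integers, and each sensor has $e_u=r_u$, a positive integer.

We give the construction and then prove the lemma through two claims.

**Locations.** Let $J=\{m2^i: m,i\in\mathbb Z,\ L\le m<2L,\ i\ge0\}$. Whenever $2^i\ge L$, this set contains $2^i$ and has exactly $L$ elements in $[2^i,2^{i+1})$. Each $t\in J$ is within $t/L$ of its neighbors in $J$.

Enlarge the diagram by the factor $W=2L^{G+1}$. The *offset* of a point is the distance from its abscissa to $W\mathbb Z$. On a wire of level $\ell$, put a sensor at every point whose offset lies in $J\cap[L^\ell,W/2]$. All sensors occupy distinct integer points, and each wire has at most $\nu=3XGL\log L$ of them.

The *scale* $t_u$ of a sensor $u$ of level $\ell$ is its offset, except that $t_u=L^{\ell+1}$ when the offset is $L^\ell$. In all cases $L\le t_u\le W/2$. Put $h_u=4Qt_u/L$. In either direction, the next sensor on the wire, or the end of the wire, is within horizontal distance $2t_u/L$ of $u$. That stretch of wire therefore lies in $B(u,h_u)$.

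**Energies and rates.** Let $E_u=\lceil h_u^n\rceil\le2h_u^n$. Let $H_k$ be the sum of $E_u$ over wire $k$, and let $H=\max_kH_k$. Every sensor has $h_u\le2QW/L$. On each wire, at least $XL$ sensors have offset at least $W/4$, and hence $h_u\ge QW/L$. Thus
$$H/H_k\le6\cdot2^nG\log L.\tag{2}$$
Set $\Phi=KH\lceil L^n\rceil$. A sensor $u$ of level $\ell$ receives $e_u=r_u=\Phi^\ell E_u$.

**Claim 1.** If every wire contains a station, then $T(S)\ge1/(\kappa H)$.

**Proof.** Forward the data of each wire along that wire to a station. A sensor $u$ of level $\ell$ handles rate at most $\Phi^\ell H$, at a cost per bit of at most $\rho+\alpha+\beta h_u^n\le\kappa E_u$. □

**Claim 2.** If no station is within $\eta W$ of wire $k$, then
$$T(S)\le\frac{3\nu}{\beta H_k}\left(\frac{80Q^3}{L}\right)^n.$$

**Proof.** Let wire $k$ have level $\ell$. Let $U$ consist of its sensors and of all lower-level sensors at distance at least 1 from every station. The latter sensors can be given $d_u=1$ in Lemma 2. Their total energy is at most $\Phi^{\ell-1}KH\le\Phi^\ell L^{-n}$.

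For $u$ on wire $k$, we show that $d_u=\eta t_u$ is valid. Note that a point at vertical distance $y$ from a wire is at distance at least $y/(2Q)$ from it. There are three kinds of destination outside $U$.

- A station, or a lower-level sensor outside $U$, is at distance at least $\eta W-1\ge\eta W/2\ge\eta t_u$. Here we used $W\ge128Q^2$.
- A sensor on another wire of level $\ell$ is at distance at least $W/(2Q)$, by (1).
- A higher-level sensor is at distance at least $t_u/(2Q)$ if $u$ has offset greater than $L^\ell$, again by (1). If $u$ has offset $L^\ell$, the two offsets differ by at least $L^{\ell+1}-L^\ell\ge t_u/2$, and so do the abscissae.

Since $\eta t_u=h_uL/(80Q^3)$, Lemma 2 gives
$$T(S)\,\Phi^\ell H_k\le\frac{\Phi^\ell}{\beta}\left(2\nu\left(\frac{80Q^3}{L}\right)^n+L^{-n}\right).\qquad\square$$

**Proof of Lemma 7.** The test asks whether every wire is within $\eta W$ of a station. It compares $M$ stations with $KX\le N$ segments. If the test passes, Lemma 6 gives at most $M$ points that hit all wires. The gap follows from Claims 1 and 2 and inequality (2). □

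### 4.3. The Threshold for Polynomial Time

**Theorem 2.** For every $0<\delta<n-1$, achieving ratio $N^{n-1-\delta}$ in the plane is NP-hard when $M$ is part of the input. This holds even if all coordinates, energies, and rates are integers bounded by a polynomial in $N$.

**Proof.** We reduce from Distinct Numerical Matching with Target Sums. Its input is three sets $Y_1,Y_2,Y_3$, each of $M$ distinct positive integers. The question is whether they can be partitioned into triples $(y_1,y_2,y_3)\in Y_1\times Y_2\times Y_3$ with $y_1+y_2=y_3$. The problem is strongly NP-complete [9], so we may take the largest number $Y$ to be polynomial in $M$.

On $[-Y,Y]$, take the functions $x+2y_1$ at level 1, $-x+2y_2$ at level 2, and $y_3$ at level 3, for all $y_i\in Y_i$. After a translation, this is a diagram with $K=3M$, $X=2Y$, $Q=1$, and $G=3$.

A point lies on at most one wire of each level. Wires of levels 1 and 2 meet at $(y_2-y_1,\ y_1+y_2)$. Hence $M$ points hit all $3M$ wires exactly when the partition exists.

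Apply Lemma 7 with $L$ the least power of two exceeding $(2Y)^s$, for a constant $s$. Then $N=O(Y^2L\log L)$, and the gap is $\Omega(L^{n-1}/(Y\log^2L))$. For large enough $s$, the gap exceeds $N^{n-1-\delta}$. Since $G=3$, every number in the construction is polynomial in $L\le N$. □

**Corollary 1.** There is $\sigma=\sigma(n)>0$ such that achieving ratio $N^\sigma$ in the plane is NP-hard even when $e_i=r_i=1$ for all sensors. Here $M$ is part of the input and sensors may share locations.

**Proof.** Take the networks of Theorem 2 with $\delta=(n-1)/2$. Replace each sensor $u$ by $e_u=r_u$ unit sensors at the same point. No placement changes its lifetime. Indeed, an old routing can be divided evenly among the copies, and a new routing can be aggregated, discarding traffic between copies of one sensor. The number of sensors grows only polynomially, so the gap remains a fixed power of it. □

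## 5. Lower Bounds for a Fixed Number of Base Stations

SETH [10] states that for every $\epsilon>0$ there is a clause width for which satisfiability of CNF formulas on $v$ variables cannot be decided in time $O(2^{(1-\epsilon)v})$.

### 5.1. A Covering Problem

We split the variables as in [11]. Fix $M$ and a clause width. Divide the $v$ variables of a formula into $M$ groups of nearly equal size. Create $2M+1$ copies of an element for every clause and for every group. For each assignment to one group, create a set that contains all copies for that group and for the clauses the assignment satisfies.

A cover by $M$ sets must take one assignment from each group, so it exists exactly when the formula is satisfiable. After padding with empty sets, there are $\mu=2^s=\Theta(2^{v/M})$ sets $F_j$. There are $K=v^{O(1)}$ elements, numbered $1,\dots,K$.

### 5.2. Construction in the Plane

**Lemma 8.** For every power of two $L\ge8K$, the covering problem is encoded by a planar network with $N=O(\mu K^3L\log L)$ and gap $\Omega(L^{n-1}/(\mu K^{3n+3}\log^2L))$.

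**Proof.** Give element $k$ a wire of level $k$. Give the sets consecutive intervals of length $2K+2$. On the interval of $F_j$, let $f_k\equiv k$ if $k\notin F_j$. If $k\in F_j$, let $f_k$ take the values
$$k,\ k-1,\ \dots,\ k-K,\ -K,\ k-K,\ \dots,\ k-1,\ k$$
at the consecutive integers.

The wires of $F_j$ meet each other only at the middle point of height $-K$, which we call the *site* of $F_j$. They meet horizontal wires only while their slope is $\pm1$, and hence at integers. This is a diagram with $Q=G=K$ and $X=(2K+2)\mu$. Every point other than a site lies on at most two wires.

The sites of a cover hit all wires. Conversely, suppose $M$ points hit all wires. Those that are not sites hit at most $2M$ wires. Thus, for every clause and every group, some copy is hit at a site, and the sets of the chosen sites form a cover. Now apply Lemma 7. □

### 5.3. Construction in Three Dimensions

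The factor $\mu$ in this gap arises because a wire leaks a little data at every crossing. In three dimensions, we can arrange that only the leaks along $M$ root-to-leaf paths of a tree matter.

**Lemma 9.** For every power of two $L\ge4$, the covering problem is encoded by a network in $\mathbb R^3$ with $N=O(\mu KL\log L)$ and gap
$$\Omega\!\left(\frac{L^{n-1}}{M(s+1)K^{2n+1}\log L}\right).$$

**Proof.** *Construction.* Index the sets by binary strings of length $s$. Let $R_i=L^{s+2-i}$ for $0\le i\le s+1$. Put $x_\emptyset=0$, and for a string $w$ of length $i\le s$ put
$$x_{w0}=x_w-(R_i-R_{i+1}),\qquad x_{w1}=x_w+(R_i-R_{i+1}).$$
The *page* of element $k$ is the half-plane $\{(x,y,z):z=ky,\ y>0\}$. It contains the points $v_{w,k}=(x_w,R_{|w|},kR_{|w|})$.

For $|w|<s$, join $v_{w,k}$ by segments to $v_{w0,k}$ and $v_{w1,k}$. For $|w|=s$, join $v_{w,k}$ to $v_{w0,k}$ if $k\in F_w$, and call $v_{w0,k}$ a *terminal*.

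On a segment descending from $v_{w,k}$ with $|w|=i$, put a sensor wherever $t=\min\{y,R_i-y\}$ belongs to $J\cap[R_{i+1},R_i/2]$, with $J$ as in Section 4.2. This includes the lower endpoint but not the upper one. The sensor has scale $t_u=t$, except that terminals have scale $R_s$. The sensors on the segments descending from $w$, in all pages, form *block* $w$. A block has at most $4KL\log L$ sensors.

Add a sensor of scale $R_0$ at each *root* $v_{\emptyset,k}$. Roots have rate 1, and all other sensors have rate 0. Every sensor has energy $e_u=\lceil(2Kt_u/L)^n\rceil\le2(2Kt_u/L)^n$.

*Lifetime when a cover exists.* Put a station at $(x_{w0},0,0)$ for each set $F_w$ of the cover. Each root sends its data down its own page to a terminal next to a station. A hop from a nonterminal $u$ lowers $y$ by at most $t_u/L$, so its length is at most $2Kt_u/L$. The last hop satisfies the same bound. Hence $T^*\ge1/\kappa$.

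*The test.* For $|w|=i\le s$, let $I_w=[x_w-2R_i,x_w+2R_i]$. Since $L\ge4$, the intervals of two children are disjoint and lie in the interval of their parent. Call $w$ and its block *live* if $w$ is empty or some station has its $x$-coordinate in $I_w$. Prefixes of live strings are live, and at most $M$ strings of each length are live.

The test asks whether the sets $F_w$ with $w$ live and $|w|=s$ form a cover. If they do, the answer is yes.

*Lifetime when the test fails.* Call a point $(x,y,z)$ *close* to page $k$ if it is within $y_u/(8K)$ of a sensor $u$ on that page. In that case $y\ge7y_u/8$ and $|z-ky|\le y_u/4$, so $|z/y-k|<1/2$. Thus a station is close to at most one page, and a sensor is close only to its own page.

At least $2M+1$ elements are uncovered. Choose an uncovered element $k$ whose page has no close station. Let $U$ consist of all sensors on page $k$ and all blocks that are not live. The total rate of $U$ is 1. We bound the sum in Lemma 2 in two parts.

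First, let $u$ be the root of page $k$ or a sensor of page $k$ in a live block. It is not a terminal, so $t_u\le y_u$ and we may take $d_u=t_u/(8K)$. Each such sensor contributes $O((K^2/L)^n)$, and there are $O(M(s+1)L\log L)$ of them.

Second, let $w$ be a string of length $i$ that is not live but has a live parent. There are at most $2M(s+1)$ such strings. Let $u$ lie in the block of an extension of $w$ by $j\ge0$ bits. Its $x$-coordinate is within $R_i$ of $x_w$.

Stations, and blocks of strings incomparable with $w$, have $x$-coordinates outside $I_w$. Roots, and blocks of proper prefixes of $w$, have $y\ge R_i$. These include every destination outside $U$, so we may take
$$d_u=R_i-y_u\ge L^jt_u/2.$$
For $j=0$, the inequality follows from the definition of $t_u$. For $j\ge1$, it follows from $y_u\le R_i/2$ and $t_u\le R_{i+j}$. The blocks extending $w$ therefore contribute
$$O\Bigl(KL\log L\sum_{j\ge0}2^j(K/L^{j+1})^n\Bigr)=O(K^{n+1}L^{1-n}\log L).$$
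Adding the two parts gives $T(S)=O(M(s+1)K^{2n+1}L^{1-n}\log L)$. □

### 5.4. Running Time

**Theorem 3.** Assume SETH. Fix $0\le a<n-1$, $\delta>0$, and an integer $M>n/(n-1-a)$. No algorithm for $M$ stations has ratio $O(N^a)$ and running time $O(N^{\theta M-\delta}b^{O(1)})$, where
$$\theta=\frac{n-1-a}{n}\ \text{ in the plane},\qquad\theta=\frac{n-1-a}{n-1}\ \text{ in three dimensions}.$$

**Proof.** Fix a small $\xi>0$. Apply Lemma 8 or Lemma 9 with a power of two $L=\mu^{1/\theta-1+\xi+o(1)}$. Since $K=\mu^{o(1)}$, we have $N\le\mu^{1/\theta+\xi+o(1)}$. All numbers have $(K\log\mu)^{O(1)}=\mu^{o(1)}$ bits.

The gap is at least $L^{n-1}\mu^{-1-o(1)}$ in the plane and $L^{n-1}\mu^{-o(1)}$ in three dimensions. With the respective values of $\theta$, both expressions equal
$$\mu^{a/\theta+(n-1)\xi-o(1)}.$$
Because $a<n-1$, this exceeds $N^a\le\mu^{a/\theta+a\xi+o(1)}$ by a growing factor.

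Run the supposed algorithm. To keep its output short, project each station onto the bounding box of the sensors and round it to the nearest integer point. As the sensors are at integer points, this at most doubles every distance to a sensor and costs a factor of at most $2^n$. Testing the resulting placement decides satisfiability for large $v$.

The total time is $N^{\max\{\theta M-\delta,1\}}\mu^{o(1)}$. Since $\theta M>1$, a small enough $\xi$ makes this $O(\mu^{M-\delta'})=O(2^{(1-\delta'/M)v})$, where $\delta'>0$ does not depend on the clause width. This contradicts SETH. □

**Remark 2.** For fixed $M$, Theorem 1 with $L=\lceil N^{a/(n-1)}\rceil$ gives ratio $O(N^a)$ in time $N^{\frac{n-1-a}{n-1}M+O(1)}b^{O(1)}$. Under SETH, its coefficient of $M$ is thus optimal in three dimensions for every $0\le a<n-1$. Unlike those of Theorem 2, the networks in Theorem 3 use numbers of polylogarithmic length, which need not be polynomially bounded.

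## 6. Related Work

The closest work is that of Shi, Hou, and Efrat [14], from which we take the model, the routing LP, and Lemma 1. It builds on [7]. Shi and Hou [13] gave another approximation scheme by discretizing transmission costs. These papers aim at near-optimal lifetime with one or a few stations. We know of no earlier work that determines the polynomial-time approximation ratio in this model when $M$ is unbounded.

Hardness results are known for related models. Bogdanov, Maneva, and Riesenfeld [4] proved NP-completeness of station placement in a model where routing reduces to maximum flow. Arkin et al. [2] studied routes with few hops and showed that deeper routing trees lead to NP-hard problems. Bhattacharya et al. [3] derived logarithmic inapproximability from set cover for the cost of sink placement under hop constraints. In undirected capacitated graphs, Andreev et al. [1] place an optimal number of sources while exceeding capacities by only a polylogarithmic factor. Theorem 2 shows that, unless P = NP, no comparable guarantee holds for sensor energies, even in the plane.

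Several of our tools are borrowed. The factor $m^{n-1}$ between direct and $m$-hop transmission energy is a standard consequence of convexity. Property 1 is the greedy rule of Plesník [12]. The set $P$ in Lemma 5 is a density net in the sense of Chan, Dinitz, and Gupta [6], and the pair decomposition is due to Callahan and Kosaraju [5]. Step (ii) of Theorem 1 is a Whitney-type covering argument. Hitting lines of three slopes was shown NP-hard by Fekete et al. [8]. The splitting of variables in Section 5.1 follows Pătraşcu and Williams [11]. Our contributions are the combination of escape times with path diversion and the two constructions of insulated wires.

## 7. Conclusions

For a fixed rational path loss index $n>1$, any number of base stations can be placed in polynomial time with ratio $O(N^{n-1})$, and the exponent $n-1$ cannot be lowered unless P = NP. Under SETH, any smaller exponent forces the running time to have an exponent linear in $M$, as it does in [14].

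Under the same hypothesis, we determined the coefficient of $M$ exactly in three dimensions. In the plane we have shown only that it lies between $(n-1-a)/n$ and $(n-1-a)/(n-1)$ for ratio $O(N^a)$. Closing this gap remains open, as does finding the exact threshold for identical sensors.
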